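# Sharp bounds for the minimal residual method for the trust-region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal residual method for the trust-region subproblem (MRTR) keeps the multiplier of the generalized Lanczos trust-region (GLTR) method and replaces the GLTR iterate by a residual minimizer. Zhang and Feng bounded the distance between the two iterates and the difference of their norms, with a prefactor that can be arbitrarily large and a rate that is left unspecified. We determine the worst-case size of both quantities in exact arithmetic, at any step $k$ where the GLTR iterate is on the boundary and the Lanczos process has not broken down. Let $\Delta$ be the radius and $\rho_k$ the Chebyshev convergence factor of the shifted projected matrix. The distance is at most $8\Delta\rho_k^{k-1}$, and the norm difference is positive and at most $2(k(1-\rho_k^2)+3)^2\Delta\rho_k^{2k-2}$. For a fixed convergence factor and $k\to\infty$, we find the exact worst-case asymptotics of both, including the constants. In the easy case we also prove a priori bounds that are optimal up to absolute constants for every $k$ and every prescribed bound on the condition number.

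**Keywords:** trust-region subproblem; GLTR method; minimal residual method; Krylov subspace; sharp convergence bounds

## 1. Introduction

We study Krylov subspace methods for the *trust-region subproblem* (TRS)

$$\min_{\|x\|\le\Delta}\Big\{f(x)=\tfrac12x^TAx+x^Tg\Big\},\tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric, $g\ne0$ and $\Delta>0$. A trust-region algorithm solves a problem of this form at each step [1].

Available solvers include the Moré–Sorensen method [2], truncated conjugate gradients (CG) [3], eigenvalue-based methods [4] and the GLTR method [5]. The convergence of GLTR is analyzed in [6–10]. Recently, Zhang and Feng [11] introduced the MRTR method, which retains the GLTR multiplier $\lambda_k$ and replaces the GLTR iterate $x_k$ by the Krylov vector $\tilde x_k$ with the smallest residual. Their main theorem, recalled in Section 2, bounds $\|x_k-\tilde x_k\|$ and $\big|\|x_k\|-\|\tilde x_k\|\big|$. Both bounds involve a quantity $\xi_k$ that can be arbitrarily large, and the second also involves an unspecified constant and an unspecified rate $q<1$. We know of no later analysis of MRTR.

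We obtain the following results for steps with $\|x_k\|=\Delta$ before Lanczos breakdown.

- Theorem 3.1 replaces $\xi_k$ by a factor below $4$ and gives the norm difference an explicit bound with the squared convergence factor. It also bounds the MRTR residual.
- Theorem 3.2 gives the exact worst-case asymptotics of these three quantities when the projected condition number is fixed and $k\to\infty$.
- Theorem 3.3 treats the easy case. It bounds the distance, the norm difference and the error $\|\tilde x_k-x_{\rm opt}\|$ through the MINRES residual for the *exact* multiplier. It yields a priori bounds with no prefactor that grows with the condition number. The first two of these are optimal up to absolute constants.

Several ingredients are classical. The inequality $\|\tilde x_k\|\le\|x_k\|$ already follows because a minimal residual iterate is a convex combination of CG iterates [12], whose norms increase [3]; see [13] for related monotonicity results. Describing the last Krylov step by Lagrange interpolation weights goes back to Greenbaum [14] and to Liesen and Tichý [15]. Our test functions are of Bernstein–Szegő type, as in the theory of weighted residual polynomials [16]. Chen and Persson [17] showed that the Euclidean error of CG can exceed the best Krylov error by a factor of the order of the square root of the condition number. This is consistent with our bounds, which compare with a residual or with the Chebyshev rate.

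Section 2 recalls the two methods. Section 3 proves the main results, Section 4 gives an explicit example with matching lower bounds, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th coordinate vector and $C_j$ for the Chebyshev polynomial of degree $j$. A *Jacobi matrix* is a symmetric tridiagonal matrix with nonzero off-diagonal entries. Arithmetic is exact throughout.

## 2. Preliminaries

### 2.1. Solutions of the TRS

A feasible vector $x_{\rm opt}$ solves (1.1) if and only if there is $\lambda_{\rm opt}\ge0$ such that $A_{\rm opt}:=A+\lambda_{\rm opt}I$ satisfies [1, 2]

$$A_{\rm opt}x_{\rm opt}=-g,\qquad\lambda_{\rm opt}(\Delta-\|x_{\rm opt}\|)=0,\qquad A_{\rm opt}\succeq0 .$$

The *easy case* is $A_{\rm opt}\succ0$. It occurs, in particular, when $A$ is a Jacobi matrix and $g=e_1$, since then $g$ is orthogonal to no eigenvector.

### 2.2. The GLTR and MRTR methods

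The Lanczos process gives an orthonormal basis $Q_k=(q_1,\dots,q_k)$ of $\mathcal K_k=\operatorname{span}\{g,\dots,A^{k-1}g\}$ and a Jacobi matrix $T_k$ with

$$AQ_k=Q_kT_k+\beta_kq_{k+1}e_k^T,\qquad g=\beta_0q_1.\tag{2.1}$$

The GLTR iterate $x_k$ minimizes $f$ over the feasible points of $\mathcal K_k$. By [5], its multiplier $\lambda_k\ge0$ satisfies

$$H_k:=T_k+\lambda_kI\succ0,\qquad x_k=Q_ky_k,\qquad y_k=-\beta_0H_k^{-1}e_1 .$$

The MRTR iterate and its residual are [11]

$$\tilde x_k=\arg\min_{x\in\mathcal K_k}\|(A+\lambda_kI)x+g\|,\qquad\tilde r_k=(A+\lambda_kI)\tilde x_k+g .$$

If $\beta_k=0$, the two iterates coincide. **From now on we assume $\beta_1,\dots,\beta_k>0$ and $\|x_k\|=\Delta$**, as in the second phase of GLTR, where MRTR is used.

Let $\theta_1<\dots<\theta_k$ be the eigenvalues of $H_k$, and put

$$\kappa_k=\frac{\theta_k}{\theta_1},\qquad\rho_k=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},\qquad\omega_k=\frac{\beta_k^2\|H_k^{-1}e_k\|^2}{1+\beta_k^2\|H_k^{-1}e_k\|^2},\qquad\xi_k=\omega_k\frac{\|H_k^{-2}e_k\|}{\|H_k^{-1}e_k\|^2},$$

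with the convention $\rho_1^0=1$. Clearly $0<\omega_k<1$, and $\omega_k\le\xi_k$ because $e_k^TH_k^{-2}e_k\le\|H_k^{-2}e_k\|$. The result to be improved is the following.

**Theorem 2.1** ([11, Theorem 3.1]). *There are constants $C$ and $0<q<1$ such that, with $\zeta_k=C\beta_k^2\beta_0\Delta(1-\omega_k)$,*

$$\|x_k-\tilde x_k\|\le2\xi_k\Delta\rho_k^{k-1},\qquad\big|\|x_k\|-\|\tilde x_k\|\big|\le\frac{4(\xi_k^2\Delta^2+\zeta_k)}{\|x_k\|+\|\tilde x_k\|}\,\rho_k^{k-1}q^{k-1}.$$

## 3. Main results

### 3.1. Bounds in terms of the projected matrix

Let $J\succ0$ be a Jacobi matrix of order $m$, and let $y=-\beta_0J^{-1}e_1$. Let $\sigma_1>\dots>\sigma_m$ be the eigenvalues of $J^{-1}$, with orthonormal eigenvectors $u_i$. Define

$$\tau=\sum_i\sigma_i,\qquad R=\frac{|e_m^Ty|}{\|J^{-1}e_m\|},\qquad p_i=\frac{\sigma_i^2(e_m^Tu_i)^2}{\|J^{-1}e_m\|^2},\qquad\ell_i=\frac{\sigma_i^m}{\prod_{j\ne i}|\sigma_i-\sigma_j|}.\tag{3.1}$$

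Note that $\sum_ip_i=1$.

**Lemma 3.1.** *We have $R>0$, $p_i>0$, and*

$$(u_i^Ty)^2=\frac{R^2\ell_i^2}{p_i},\qquad e_m^TJ^{-2}y=\frac12\Big(\tau^2+\sum_i\sigma_i^2\Big)e_m^Ty.\tag{3.2}$$

*Consequently,*

$$R\sum_i\ell_i\le\|y\|,\qquad R\tau\le R\ell_1\le|u_1^Ty|.\tag{3.3}$$

*Proof.* By the cofactor formula, $e_m^T(J-tI)^{-1}e_1=c/\det(J-tI)$, where $c\ne0$ is, up to sign, the product of the superdiagonal entries. Hence $e_m^Ty\neq0$ and

$$\sum_i\frac{(e_m^Tu_i)(u_i^Ty)}{1-t\sigma_i}=e_m^T(I-tJ^{-1})^{-1}y=\frac{e_m^Ty}{\prod_i(1-t\sigma_i)}.\tag{3.4}$$

The residues give $|e_m^Tu_i|\,|u_i^Ty|=|e_m^Ty|\,\ell_i/\sigma_i$, which is the first identity in (3.2). The coefficient of $t^2$ gives the second. The first bound in (3.3) follows from $\|y\|^2=R^2\sum\ell_i^2/p_i$ and the Cauchy–Schwarz inequality. The second follows from $p_1\le1$ and $\ell_1=\sigma_1\prod_{j>1}(1-\sigma_j/\sigma_1)^{-1}\ge\tau$. □

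Unless another matrix is named, the quantities (3.1) refer to $J=H_k$.

**Lemma 3.2.** *We have $\|\tilde r_k\|^2=\omega_kR^2$ and*

$$\|x_k-\tilde x_k\|^2=\omega_k^2R^2\sum_ip_i\sigma_i^2\le\frac{\omega_k\|\tilde r_k\|^2}{\theta_1^2},\tag{3.5}$$

$$\frac{\tau^2\|\tilde r_k\|^2}{2\Delta}\le\Delta-\|\tilde x_k\|\le\frac{\tau(\tau+\sigma_1)\|\tilde r_k\|^2}{2\Delta}\le\frac{\tau^2\|\tilde r_k\|^2}{\Delta}.\tag{3.6}$$

*Proof.* Let $\lambda$ be any shift with $J=T_k+\lambda I\succ0$, and let $y=-\beta_0J^{-1}e_1$. By (2.1),

$$\|(A+\lambda I)Q_k(y-d)+g\|^2=\|Jd\|^2+\beta_k^2(e_k^Ty-e_k^Td)^2 .$$

The normal equations $J^2d=\beta_k^2(e_k^Ty-e_k^Td)e_k$ give the minimizer and the minimum:

$$d=\frac{\beta_k^2(e_k^Ty)\,J^{-2}e_k}{1+\beta_k^2\|J^{-1}e_k\|^2},\qquad\min_{x\in\mathcal K_k}\|(A+\lambda I)x+g\|^2=\frac{\beta_k^2(e_k^Ty)^2}{1+\beta_k^2\|J^{-1}e_k\|^2}.\tag{3.7}$$

The formula for $d$ also appears in [11]. Taking $\lambda=\lambda_k$, so that $x_k-\tilde x_k=Q_kd$, yields $\|\tilde r_k\|^2=\omega_kR^2$ and (3.5). By (3.2) and (3.7),

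$$y_k^Td=\frac12\Big(\tau^2+\sum_i\sigma_i^2\Big)\|\tilde r_k\|^2 .$$

Since $\|d\|^2\le\sigma_1^2\|\tilde r_k\|^2$, we obtain $\Delta^2-\|\tilde x_k\|^2=2y_k^Td-\|d\|^2\ge\tau^2\|\tilde r_k\|^2$. This gives the lower bound in (3.6). The upper bounds follow from $\|\tilde x_k\|\ge x_k^T\tilde x_k/\Delta=\Delta-y_k^Td/\Delta$ and $\sum\sigma_i^2\le\sigma_1\tau\le\tau^2$. □

It remains to bound $R$ and $\tau R$, which requires lower bounds on $\sum\ell_i$ for arbitrary eigenvalues. Let $m\ge2$, $0<\rho<1$ and $0\le\phi_1<\dots<\phi_m\le\pi$. Put

$$w_i=\exp(\mathrm i\phi_i),\qquad\sigma_i=|1+\rho w_i|^2,\qquad\nu_i=2\rho^{m-1}\ell_i,\qquad W=\sum_i\nu_i.\tag{3.8}$$

With $F(w)=w^{1-m}(1+\rho w)^{2m}$, define

$$\Lambda_j=\sum_i(-1)^{i-1}\nu_i\,\frac{\operatorname{Re}[w_i^jF(w_i)]}{\sigma_i^m},\qquad j\ge-1 .$$

Since $|F(w_i)|=\sigma_i^m$, we have $|\Lambda_j|\le W$.

**Lemma 3.3.**

*(i) If $\phi_1=0$ or $m(1-\rho)\ge3/2$, then $\Lambda_0\ge1$.*

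*(ii) $\rho\Lambda_{-1}=\tau-m(1-\rho^2)+2\rho^{2m}V$ for some $V\in(0,2m)$.*

*(iii) For fixed $\rho$ and $m\to\infty$, $\Lambda_0\to1$ and $\Lambda_j\to0$ for each fixed $j\ge1$, uniformly in the $\phi_i$.*

*Proof.* Put $c_i=\cos\phi_i$. Then $\sigma_i-\sigma_l=2\rho(c_i-c_l)$ and $\operatorname{Re}w_i^r=C_{|r|}(c_i)$. Expanding $F$ expresses $\Lambda_j$ through divided differences:

$$\Lambda_j=2^{2-m}\sum_{l=0}^{2m}\binom{2m}{l}\rho^l\,C_{|l+j+1-m|}[c_1,\dots,c_m].\tag{3.9}$$

Polynomials of degree below $m-1$ contribute nothing. Let $S_1=\sum c_i$ and $S_2=\sum c_i^2$. The divided differences of $C_{m-1}$, $C_m$ and $C_{m+1}$, multiplied by $2^{2-m}$, are respectively

$$1,\qquad2S_1,\qquad2S_1^2+2S_2-m-1 .$$

Put $v_i=1+\rho c_i$ and $V=\sum v_i=m+\rho S_1$.

(i) For $j=0$, only $l=0,2m-2,2m-1,2m$ contribute. Thus $\Lambda_0=1+\rho^{2m-2}\Gamma$, where

$$\begin{aligned}\Gamma&=m(2m-1)+4m\rho S_1+\rho^2(2S_1^2+2S_2-m-1)\\&=2(V-1)^2+2\sum_iv_i^2+m(1-\rho^2)-2-\rho^2 .\end{aligned}$$

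If $\phi_1=0$, then $2v_1^2=2(1+\rho)^2>2+\rho^2$, so $\Gamma>0$. If $m(1-\rho)\ge3/2$, then $V\ge3/2$ and $\Gamma\ge\frac12+\frac32(1+\rho)-2-\rho^2>0$.

(ii) For $j=-1$, only $l=0,1,2m-1,2m$ contribute, so $\Lambda_{-1}=2(S_1+m\rho)+2\rho^{2m-1}V$. Now use $\tau=m(1+\rho^2)+2\rho S_1$.

(iii) The term $l=j=0$ equals $1$. Any other nonzero term has $l\ge2m-2-j$, so its coefficient is at most $(2m)^{j+2}\rho^{2m-2-j}$. Its polynomial has degree $N=m-1+r$ with $0\le r\le j+2$. The derivatives of $C_N$ attain their maximum modulus on $[-1,1]$ at $1$ [18]. The mean value theorem for divided differences therefore gives

$$|C_N[c_1,\dots,c_m]|\le\frac{C_N^{(m-1)}(1)}{(m-1)!}=\frac{2^{m-1}N}{N+m-1}\binom{N+m-1}{r}\le2^{m-1}(2m+j)^{j+2}.$$

There are at most $j+3$ such terms, and their total contribution is $O(m^{2j+4}\rho^{2m})$. □

**Lemma 3.4.** *Let $J$ be a Jacobi matrix of order $m\ge2$ with spectrum in $[a,b]$, where $a>0$, and let $\rho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. If $a$ is an eigenvalue of $J$, or if $m(1-\rho)\ge3/2$, then the quantities (3.1) for $J$ satisfy*

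$$\frac Ra\le2(1+\rho)^2\rho^{m-1}\|y\|,\qquad\tau R\le2\big(m(1-\rho^2)+\rho\big)\rho^{m-1}\|y\| .$$

*Proof.* Both claims are invariant under scaling of $J$, so take $a=(1+\rho)^{-2}$ and $b=(1-\rho)^{-2}$. The $\sigma_i$ then have the form (3.8), with $\phi_1=0$ if $a$ is an eigenvalue. Lemma 3.3 gives $W\ge1$ and

$$\tau\le m(1-\rho^2)+\rho W\le\big(m(1-\rho^2)+\rho\big)W .$$

Combine these with $R\le2\rho^{m-1}\|y\|/W$, which is the first bound in (3.3). □

**Theorem 3.1.** *If $\beta_1,\dots,\beta_k>0$ and $\|x_k\|=\Delta$, then*

$$\|x_k-\tilde x_k\|\le2(1+\rho_k)^2\,\omega_k\Delta\,\rho_k^{k-1}\le8\Delta\rho_k^{k-1},\tag{3.10a}$$

$$0<\|x_k\|-\|\tilde x_k\|\le2\big(k(1-\rho_k^2)+3\big)^2\omega_k\Delta\,\rho_k^{2k-2},\tag{3.10b}$$

$$\|\tilde r_k\|\le2(1+\rho_k)^2\sqrt{\omega_k}\;\theta_1\Delta\,\rho_k^{k-1}.\tag{3.10c}$$

*Proof.* For $k=1$ we have $\tilde x_1=(1-\omega_1)x_1$ and $R=\theta_1\Delta$, and the claims hold. For $k\ge2$, apply Lemma 3.4 to $H_k$ with $[a,b]=[\theta_1,\theta_k]$. Writing $K=k(1-\rho_k^2)$, we get

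$$\sigma_1R\le2(1+\rho_k)^2\Delta\rho_k^{k-1},\qquad\tau R\le2(K+1)\Delta\rho_k^{k-1}.$$

Lemma 3.2 now gives (3.10a) and (3.10c). It also gives

$$0<\Delta-\|\tilde x_k\|\le\frac{\omega_k}{2\Delta}\,\tau R\,(\tau R+\sigma_1R)\le2(K+1)(K+5)\,\omega_k\Delta\rho_k^{2k-2},$$

and $(K+1)(K+5)\le(K+3)^2$. □

**Remark 1.** Since $\omega_k\le\xi_k$, bound (3.10a) is never more than four times the first bound of Theorem 2.1. Section 4 shows that it can be smaller by an arbitrarily large factor. Bound (3.10b) replaces the unknown $q$ by $\rho_k$, at the price of a factor quadratic in $k$ that Theorem 3.2 shows to be necessary. The proof does not use the easy case.

**Remark 2.** For $k\ge2$, the right side of (3.10c) is at most $\frac12(\theta_k-\theta_1)(1-\rho_k^2)^2\rho_k^{k-2}\Delta$. Maximizing over $\rho_k$ gives

$$\|\tilde r_k\|\le\frac{8\,(\lambda_{\max}(A)-\lambda_{\min}(A))\,\Delta}{(k+2)^2},$$

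also for indefinite $A$. Rates of this order are known for semidefinite linear systems [19, 20]. The bound concerns $\tilde x_k$ itself, which is an interior point, and not its rescaling to the boundary.

### 3.2. Exact worst-case asymptotics

Fix $\rho,\omega\in(0,1)$. For $k\ge2$, consider all problems (1.1), of any dimension, that satisfy the assumptions of Theorem 3.1 with $\rho_k=\rho$ and $\omega_k=\omega$. Taking suprema over this class, put

$$\mathcal D_k=\sup\frac{\|x_k-\tilde x_k\|}{\Delta},\qquad\mathcal G_k=\sup\frac{\Delta-\|\tilde x_k\|}{\Delta},\qquad\mathcal R_k=\sup\frac{\|\tilde r_k\|}{\theta_1\Delta}.$$

Let $\sigma(\phi)=1+\rho^2+2\rho\cos\phi$, and let $\langle h\rangle=\frac1\pi\int_0^\pi h(\phi)\,d\phi$. For $z>(1+\rho)^2$, the mean $\langle z^2/(z^2-\sigma^2)\rangle$ decreases strictly from $\infty$ to $1$. Let $z$ be the point at which it equals $2$, and define

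$$\gamma(\rho)=z^2\exp\Big(-\tfrac12\big\langle\log(z^2-\sigma^2)\big\rangle\Big).$$

**Theorem 3.2.** *For fixed $\rho,\omega\in(0,1)$ and $k\to\infty$,*

$$\mathcal D_k\sim\gamma(\rho)\,\omega\rho^{k-1},\qquad\mathcal G_k\sim2k^2(1-\rho^2)^2\omega\rho^{2k-2},\qquad\mathcal R_k\sim2(1+\rho)^2\sqrt\omega\,\rho^{k-1}.$$

*Moreover, $2\sqrt{1+4\rho^2+\rho^4}\le\gamma(\rho)\le2(1+\rho)^2$.*

*Proof.* We scale the problem so that $\theta_1=(1+\rho)^{-2}$, and use (3.8) with $m=k$. By the Fejér–Riesz theorem, $z^2-\sigma(\phi)^2=|\Psi(\exp(\mathrm i\phi))|^2$ for a real polynomial $\Psi(w)=\sum_j\Psi_jw^j$ that has no zeros in $|w|\le1$ and satisfies $\Psi(0)>0$. The mean value property of $\log|\Psi|$ gives $\gamma(\rho)=z^2/\Psi(0)$. Put $P=\sum p_i\sigma_i^2$.

*Upper bounds.* Those for $\mathcal G_k$ and $\mathcal R_k$ follow from Theorem 3.1. For $\mathcal D_k$, the Cauchy–Schwarz inequality and (3.2) give

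$$\Big(\sum_i\ell_i|\Psi(w_i)|\Big)^2\le\sum_i\frac{\ell_i^2}{p_i}\sum_ip_i(z^2-\sigma_i^2)=\frac{\Delta^2}{R^2}(z^2-P).$$

Since $P(z^2-P)\le z^4/4$, (3.5) yields

$$\frac{\|x_k-\tilde x_k\|}{\Delta}\le\frac{\omega z^2\rho^{k-1}}{\sum_i\nu_i|\Psi(w_i)|}.$$

The denominator is at least $\sum_j\Psi_j\Lambda_j$. By Lemma 3.3(iii), this tends to $\Psi(0)$ uniformly over the class.

*Construction.* Let $\Phi(w)=\sum_l\Phi_lw^l$ be either $1$ or $\Psi$. The polynomial $(1+\rho w)^{2k}\Phi(w)$ has no zeros in the closed unit disc and is positive on $[-1,1]$. Hence a continuous argument of $F\Phi$ along the upper half circle goes from $0$ to $-(k-1)\pi$. We can therefore choose $0=\phi_1<\dots<\phi_k=\pi$ with

$$F(w_i)\Phi(w_i)=(-1)^{i-1}\sigma_i^k|\Phi(w_i)| .$$

For $j\ge0$ it follows that $\sum_i\nu_i|\Phi(w_i)|\cos j\phi_i=\sum_l\Phi_l\Lambda_{j+l}$. The weights on the left are positive, and cosine polynomials are dense in $C[0,\pi]$. Lemma 3.3(iii) thus gives

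$$\sum_i\nu_i|\Phi(w_i)|\,h(\phi_i)\to\Phi(0)\langle h\rangle\qquad\text{for every }h\in C[0,\pi].\tag{3.11}$$

Choose a probability vector with $p_i\propto\nu_i/|\Phi(w_i)|$. Run the Lanczos process on $\operatorname{diag}(1/\sigma_i)$ from the vector $(\sqrt{p_i}/\sigma_i)_i$, and reverse the order of the rows and columns of the resulting matrix. This gives a Jacobi matrix $H$ with exactly these $\sigma_i$ and $p_i$ in (3.1). Set

$$A=\begin{pmatrix}H-I&\beta e_k\\\beta e_k^T&0\end{pmatrix},\qquad g=e_1,\qquad\Delta=\|H^{-1}e_1\| .$$

Then $\lambda_k=1$, $H_k=H$ and $\rho_k=\rho$, and a suitable $\beta>0$ gives $\omega_k=\omega$. By (3.2) and (3.11),

$$\Big(\frac{2\rho^{k-1}\Delta}{R}\Big)^2=\sum_i\frac{\nu_i^2}{p_i}\to\Phi(0)^2\langle|\Phi|^{-2}\rangle,\qquad P\to\frac{\langle\sigma^2|\Phi|^{-2}\rangle}{\langle|\Phi|^{-2}\rangle}.\tag{3.12}$$

*Lower bounds.* For $\Phi=\Psi$, the choice of $z$ gives $\langle|\Psi|^{-2}\rangle=2/z^2$ and $\langle\sigma^2|\Psi|^{-2}\rangle=1$. Then (3.5) and (3.12) give $\|x_k-\tilde x_k\|/\Delta\sim\omega z^2\rho^{k-1}/\Psi(0)$, as required.

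For $\Phi=1$, we get $R/\Delta\sim2\rho^{k-1}$, which settles $\mathcal R_k$. Also $W\to1$, so Lemma 3.3(ii) gives $\tau=k(1-\rho^2)+O(1)$. The lower bound in (3.6) then settles $\mathcal G_k$. Finally, $P\to\langle\sigma^2\rangle=1+4\rho^2+\rho^4$ for this family, which proves the lower bound on $\gamma$. The upper bound on $\gamma$ follows from (3.10a). □

**Remark 3.** The leading constants in (3.10b) and (3.10c) are therefore best possible. The constant in (3.10a) is within a factor $\sqrt{8/3}<1.64$ of the best one, because $(1+\rho)^4\le\frac83(1+4\rho^2+\rho^4)$.

### 3.3. A priori bounds

In this subsection we assume the easy case with $\|x_{\rm opt}\|=\Delta$. Let $[a,b]$, with $a>0$, contain the spectrum of $A_{\rm opt}$, and put

$$\kappa=\frac ba,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\varepsilon=\frac1a\min_{x\in\mathcal K_k}\|A_{\rm opt}x+g\|,\qquad X=a\operatorname{tr}(T_k+\lambda_{\rm opt}I)^{-1}.$$

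Thus $a\varepsilon>0$ is the residual norm of MINRES run with the exact multiplier, and $X\le k$. The next lemma controls the effect of using $\lambda_k$ instead of $\lambda_{\rm opt}$.

**Lemma 3.5.** *We have $\theta_1\ge a/2$, $\|x_k-x_{\rm opt}\|\le2\varepsilon$, and*

$$\frac{\|\tilde r_k\|}{\theta_1}\le4\varepsilon,\qquad\tau\|\tilde r_k\|\le4\max\{1,X\}\,\varepsilon.\tag{3.13}$$

*Proof. Step 1: CG with the exact multiplier.* Let $H_*=T_k+\lambda_{\rm opt}I$, with eigenvalues $t_1<\dots<t_k$ in $[a,b]$. Put $y_*=-\beta_0H_*^{-1}e_1$, $h=x_{\rm opt}-Q_ky_*$ and $E=h^TA_{\rm opt}h$. Since $Q_ky_*$ is the CG iterate, we have $A_{\rm opt}h\perp\mathcal K_k$ and

$$E=\min_{x\in\mathcal K_k}\|A_{\rm opt}^{-1/2}(A_{\rm opt}x+g)\|^2\le a\varepsilon^2,\qquad\|h\|\le\varepsilon .$$

The CG residual polynomial is $\prod_i(1-t/t_i)=1-(X/a)t-t^2\chi(t)$, with $\deg\chi\le k-2$ ($\chi=0$ if $k=1$). Hence

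$$Q_ky_*=(X/a)A_{\rm opt}x_{\rm opt}-A_{\rm opt}\chi(A_{\rm opt})g .$$

As $\chi(A_{\rm opt})g\in\mathcal K_k$, orthogonality gives $h^TQ_ky_*=(X/a)E$. Therefore

$$0\le\Delta^2-\|y_*\|^2=\|h\|^2+2(X/a)E\le(1+2X)\varepsilon^2.\tag{3.14}$$

In particular $\|y_*\|\le\|y_k\|$, which recovers the known inequality $\delta:=\lambda_{\rm opt}-\lambda_k\ge0$ [21].

*Step 2: the size of the shift.* Put $\eta_i=\delta/t_i$, $\eta=\eta_1$ and $\hat y_i=u_i^Ty_k$. Then $0\le\eta_i\le\eta<1$, $\theta_i=(1-\eta_i)t_i$ and $u_i^Ty_*=(1-\eta_i)\hat y_i$. So (3.14) reads

$$\sum_i\eta_i(2-\eta_i)\hat y_i^2\le(1+2X)\varepsilon^2.\tag{3.15}$$

Let $\alpha=a/t_1\le1$ and $L=-\sum_{j>1}\log(1-t_1/t_j)$. Since $X=\alpha(1+\sum_{j>1}t_1/t_j)$,

$$\alpha\le X\le\alpha(1+L)\le\alpha e^L .$$

For the matrix $H_*$, the quantity $\ell_1$ equals $e^L/t_1$, and $R$ is at least $a\varepsilon$ by (3.7). Thus (3.3) gives $(1-\eta)|\hat y_1|\ge\alpha e^L\varepsilon$. Inserting this into (3.15), we find

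$$\alpha^2e^{2L}\big((1-\eta)^{-2}-1\big)\le1+2X.\tag{3.16}$$

Since $X\le\alpha e^L$, this implies $X^2(1-\eta)^{-2}\le(1+X)^2$, that is, $\eta(1+X)\le1$. Consequently,

$$\theta_1=(1-\eta)t_1\ge\frac{Xt_1}{1+X}\ge\frac{\alpha t_1}{1+\alpha}\ge\frac a2,$$

and, by (3.15),

$$\|y_k-y_*\|^2=\sum_i\eta_i^2\hat y_i^2\le\frac{\eta}{2-\eta}(1+2X)\varepsilon^2\le\varepsilon^2.\tag{3.17}$$

Together with $\|h\|\le\varepsilon$, this gives $\|x_k-x_{\rm opt}\|\le2\varepsilon$.

*Step 3: proof of (3.13).* If $\eta\ge1/4$, then (3.3) and (3.17) give

$$\|\tilde r_k\|/\theta_1\le\tau\|\tilde r_k\|\le\tau R\le|\hat y_1|\le\varepsilon/\eta\le4\varepsilon .$$

Now let $\eta<1/4$. The cofactor formula gives $|e_k^Ty_k|=|e_k^Ty_*|\prod_i(1-\eta_i)^{-1}$, and clearly $\|H_k^{-1}e_k\|\ge\|H_*^{-1}e_k\|$. By Bernoulli's inequality, $1-\eta_j\ge(1-t_1/t_j)^\eta$ for $j>1$. Hence (3.7) yields $\|\tilde r_k\|\le a\varepsilon e^{\eta L}/(1-\eta)$. Since $\theta_i\ge(1-\eta)t_i$,

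$$\frac{\|\tilde r_k\|}{\theta_1}\le\frac{16}9\,\alpha e^{\eta L}\varepsilon,\qquad\tau\|\tilde r_k\|\le\frac{16}9\,Xe^{\eta L}\varepsilon .$$

If $\eta L\le3/4$, then $e^{\eta L}<9/4$ and (3.13) follows. Otherwise $L>3$ and $\eta>3/(4L)$. From (3.16) we have $2\eta\alpha^2e^{2L}\le3+2L$, so

$$\alpha e^{\eta L}\le Xe^{\eta L}\le(1+L)\alpha e^{L/4}\le(1+L)\sqrt{2L(3+2L)/3}\;e^{-3L/4}.$$

The last expression decreases for $L\ge3$, and its value at $L=3$ is $4\sqrt{18}\,e^{-9/4}<9/4$. This proves (3.13) in the remaining case. □

**Theorem 3.3.** *Assume the easy case, $\beta_1,\dots,\beta_k>0$ and $\|x_k\|=\|x_{\rm opt}\|=\Delta$. Then*

$$\|x_k-\tilde x_k\|\le4\varepsilon,\qquad\Delta-\|\tilde x_k\|\le\frac{16\max\{1,X\}^2\varepsilon^2}{\Delta},\qquad\|\tilde x_k-x_{\rm opt}\|\le6\varepsilon.\tag{3.18}$$

*Moreover,*

$$\|x_k-\tilde x_k\|\le46\,\Delta\rho^{k+1},\tag{3.19a}$$

$$\Delta-\|\tilde x_k\|\le64\big(k(1-\rho^2)+4\big)^2\Delta\rho^{2k},\tag{3.19b}$$

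$$\|\tilde x_k-x_{\rm opt}\|\le48\,\Delta\rho^k.\tag{3.19c}$$

*Proof.* Lemmas 3.2 and 3.5 give (3.18). Put $K=k(1-\rho^2)$ and $m=k+1$. We first prove (3.19c) and

$$\|\tilde r_k\|/\theta_1\le8(1+\rho)^2\Delta\rho^k,\qquad\tau\|\tilde r_k\|\le8(K+4)\Delta\rho^k.\tag{3.20}$$

Suppose $m(1-\rho)\ge3/2$. Take $J=T_{k+1}+\lambda_{\rm opt}I$ and $y=-\beta_0J^{-1}e_1$. The identity in (3.14), applied at step $k+1$, shows that $\|y\|\le\Delta$. By (2.1),

$$a\varepsilon=\min\{\|Jd\|:e_m^Td=e_m^Ty\}=\frac{|e_m^Ty|}{\|J^{-1}e_m\|},$$

which is the quantity $R$ for $J$. Interlacing gives $X/a\le\operatorname{tr}J^{-1}$. Lemma 3.4 therefore yields

$$\varepsilon\le2(1+\rho)^2\Delta\rho^k,\qquad X\varepsilon\le2(K+2)\Delta\rho^k .$$

With (3.13) and (3.18), these prove (3.20) and (3.19c).

If instead $m(1-\rho)<3/2$, then $\rho^{k+1}>(1-\frac3{2m})^m\ge\frac1{16}$. As $(1+\rho)^2\ge4\rho$, the right sides of (3.20) and (3.19c) are at least $2\Delta$. The left sides of (3.20) are at most $\Delta$ by (3.3), and that of (3.19c) is at most $2\Delta$.

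Now (3.19b) follows from (3.6) and (3.20). For (3.19a), note that

$$\beta_k=q_{k+1}^T\Big(A_{\rm opt}-\frac{a+b}2I\Big)q_k\le\frac{b-a}2 .$$

Since $\theta_1\ge a/2$, we get $\beta_k\|H_k^{-1}e_k\|\le\kappa-1=4\rho/(1-\rho)^2$. Hence

$$\omega_k\le\frac{16\rho^2}{(1-\rho)^4+16\rho^2}\le\frac{32\rho^2}{(1+\rho)^4}.$$

By (3.5) and (3.20), $\|x_k-\tilde x_k\|\le32\sqrt2\,\Delta\rho^{k+1}\le46\Delta\rho^{k+1}$. □

**Remark 4.** Combining Theorem 2.1 with the GLTR theory, [11, Corollary 3.1] gives $\|\tilde x_k-x_{\rm opt}\|\le2\xi_k\Delta\rho_k^{k-1}+4\sqrt\kappa\,\Delta\rho^k$. Bound (3.19c) removes both $\xi_k$ and $\sqrt\kappa$, although its constant is larger when $\kappa$ is small. The bounds (3.18) hold instance by instance, so any MINRES estimate that exploits clustered eigenvalues carries over to MRTR.

## 4. An explicit example

The following family shows that (3.19a) and (3.19b) are optimal up to absolute constants for all $k$ and $\kappa$.

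**Example 1.** Fix $k\ge1$ and $\kappa>1$, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $B_j$ be the lower bidiagonal matrix of order $j$ with $1$ on the diagonal and $-\rho$ below it. Set

$$A=B_{k+1}B_{k+1}^T-I,\qquad g=e_1,\qquad H=B_kB_k^T,\qquad\Delta=\|H^{-1}e_1\| .$$

Then $\lambda_k=1$, $\beta_k=\rho$, and $H_k=H$ up to a diagonal similarity with entries $\pm1$. The problem is in the easy case. The singular values of $B_{k+1}$ lie in $[1-\rho,1+\rho]$, and $\lambda_{\rm opt}\ge1$ by [21]. Hence $\|x_{\rm opt}\|=\Delta$, and $A_{\rm opt}$ has condition number at most $\kappa$.

**Proposition 4.1.** *In Example 1,*

$$\|x_k-\tilde x_k\|\ge\frac{\Delta\rho^{k+1}}6,\qquad\Delta-\|\tilde x_k\|\ge\frac{(k(1-\rho^2)+4)^2}{200}\,\Delta\rho^{2k},\qquad\frac{\xi_k}{\omega_k}\ge\frac13\Big(\frac{1-\rho^{2k}}{1-\rho^2}\Big)^{3/2}.$$

*Proof.* Let $N_i=1+\rho^2+\dots+\rho^{2i-2}$, so that $N_i/i$ is nonincreasing. From $(B_k^{-1})_{ij}=\rho^{i-j}$ for $i\ge j$, we obtain

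$$(H^{-1}e_1)_i=\rho^{i-1}N_{k-i+1},\qquad(H^{-1}e_k)_i=\rho^{k-i},\qquad(B_k^{-1}H^{-1}e_k)_i=\rho^{k-i}N_i .$$

Put $\mu_j=e_k^TH^{-j}e_k$. Then $\Delta^2\le N_k^3$, $\mu_2=N_k$, $|e_k^Ty_k|=\rho^{k-1}$, and

$$\omega_k=\frac{\rho^2N_k}{N_{k+1}}\ge\frac{\rho^2}2,\qquad\|\tilde r_k\|^2=\frac{\rho^{2k}}{N_{k+1}},\qquad\tau=\sum_{i=1}^kN_i\ge\frac{k+1}2N_k .$$

Chebyshev's sum inequality and $N_i\ge iN_k/k$ give

$$\mu_3=\sum_i\rho^{2(k-i)}N_i^2\ge\frac{N_k}k\sum_iN_i^2\ge\frac{N_k^3}3 .$$

Since $\mu_3^2\le\mu_2\mu_4$, we have $\xi_k/\omega_k=\sqrt{\mu_4}/\mu_2\ge N_k^{3/2}/3\ge\Delta/3$, which includes the third claim. By (3.7), $\|x_k-\tilde x_k\|=\xi_k\rho^{k-1}$, and the first claim follows. Finally, (3.6) gives

$$\frac{\Delta-\|\tilde x_k\|}{\Delta}\ge\frac{(k+1)^2\rho^{2k}}{8N_kN_{k+1}}\ge\frac{\rho^{2k}}8\Big(\frac k{N_k}\Big)^2 .$$

The second claim follows from $k/N_k\ge\max\{1,k(1-\rho^2)\}\ge(k(1-\rho^2)+4)/5$. □

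For large $k$ and $\kappa$, the ratio $\xi_k/\omega_k$ in this example is at least of order $\kappa^{3/4}$. The first bound of Theorem 2.1 then exceeds (3.10a) by a factor of at least that order.

## 5. Conclusions

For boundary steps before Lanczos breakdown, the distance between the GLTR and MRTR iterates obeys the Chebyshev rate with an absolute constant. Their norm difference obeys the squared rate with a necessary factor quadratic in $k$. For a fixed projected condition number, we have found the exact worst-case asymptotics of both quantities and of the MRTR residual.

In the easy case, over problems whose condition number is at most $\kappa$, the worst-case distance and norm difference are of order $\Delta\rho^{k+1}$ and $(1+k/\sqrt\kappa)^2\Delta\rho^{2k}$, uniformly in $k$ and $\kappa$. Here we use $1/\sqrt\kappa\le1-\rho^2\le4/\sqrt\kappa$. The best constants in these a priori bounds, and the effect of rounding errors, remain to be determined.
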